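\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nottoc]{tocbibind}
\usepackage[margin=3cm]{geometry}
\newcommand{\unit}{[0,1]}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\VC}{\mathrm{VC}}
\newtheorem{them}{Theorem}[section]
\newtheorem{lemma}[them]{Lemma}
\newtheorem{cor}[them]{Corollary}
\newtheorem{defin}[them]{Definition}
\newtheorem{example}[them]{Example}

\title{Bounding the Fat Shattering Dimension of a Composition Function Class
Using Only Sauer's Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous logic connective $u:\unit^k\to\unit$ combines $k$ function classes
into a new one. Duan bounded the Fat Shattering dimension of the new class by the
sum of the dimensions of the original classes, at a smaller scale, times one
logarithmic factor. His proof rests on the entropy theorem of Mendelson and
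Vershynin.

We give a one-page proof from Sauer's Lemma. We place a randomly shifted grid over
each point of a shattered set and discard every tuple of functions that comes close
to a grid. Exponentially many tuples survive, and they can be counted as an ordinary
family of sets. No covering numbers are used. The proof also makes the constants
explicit and removes a factor $\epsilon$ from the scale in Duan's bound.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

In statistical learning theory, predictors are often assembled from simpler ones.
For example, several scores in $\unit$ may be merged into a single score by taking
their product or their maximum. If each score comes from a class of small
complexity, how complex can the class of merged scores be?

Duan \cite[Theorem 6.4]{duan} answered this question for every continuous merging
rule, with complexity measured by the Fat Shattering dimension. The corresponding
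fact for $\{0,1\}$-valued functions is a direct consequence of Sauer's Lemma,
whereas Duan's proof requires the much harder theorem of Mendelson and Vershynin
\cite{mv}. This report shows that Sauer's Lemma is enough for real-valued functions
too.

The natural attempt is to record, for each function, which of finitely many
thresholds it exceeds. This fails because values very close to a threshold can
produce many patterns without shattering anything with a margin. Our observation is
that the offending functions can simply be thrown away. A shattered set of $n$
points supplies $2^n$ tuples of functions, so we can afford to lose a quarter of
them \emph{at every point}: there remain $(3/2)^n$.

\subsubsection*{Report outline}

Sections \ref{secvc} and \ref{secfat} recall the two dimensions involved. We include
the short proof of Sauer's Lemma, so that the argument depends on no outside result.
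Section \ref{seccomp} discusses earlier work, then states and proves the bound and
deduces Duan's theorem in its original form. Section \ref{secopen} raises two
questions about the method.

\section{The Vapnik-Chervonenkis Dimension}\label{secvc}

\begin{defin}[\cite{vc}]
A family $\A$ of subsets of a set $Y$ {\em shatters} $Z\subseteq Y$ if every subset
of $Z$ has the form $A\cap Z$ with $A\in\A$. The {\em VC dimension} $\VC(\A)$ is the
supremum of the sizes of the finite sets that $\A$ shatters.
\end{defin}

\subsection{Sauer's Lemma}

We use the following standard form of the lemma. The proof given is Pajor's
\cite{pajor}.

\begin{them}[Sauer's Lemma \cite{sauer,shelah,vc}]\label{sauer}
Let $\A$ be a nonempty family of subsets of a finite set $Y$, with $\VC(\A)\leq D$.
Then, for every $0<\lambda\leq 1$,
\[
|\A|\leq\lambda^{-D}e^{\lambda|Y|}.
\]
\end{them}

\begin{proof}
We show by induction on $|\A|$ that $\A$ shatters at least $|\A|$ sets. A family
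with one member shatters $\emptyset$. Otherwise, take a point $y$ lying in some but
not all members, and split $\A$ in two according to membership of $y$. Neither part
shatters a set containing $y$. If one part shatters $Z$, then so does $\A$, and if
both do, then $\A$ also shatters $Z\cup\{y\}$. This completes the induction.
Shattered sets have at most $D$ elements, so
\[
|\A|\leq\sum_{Z\subseteq Y}\lambda^{|Z|-D}
=\lambda^{-D}(1+\lambda)^{|Y|}\leq\lambda^{-D}e^{\lambda|Y|}.\qedhere
\]
\end{proof}

\section{The Fat Shattering Dimension}\label{secfat}

A {\em function class} is a nonempty set of functions from a fixed domain $X$ to
$\unit$. Measurability will play no role.

\begin{defin}[\cite{ks}]
Let $\epsilon>0$. A function class $\F$ {\em $\epsilon$-shatters} a finite set
$S\subseteq X$, with {\em witness} $w:S\to\unit$, if for each $B\subseteq S$ some
$f\in\F$ satisfies
\[
f\geq w+\epsilon\ \text{ on }B\qquad\text{and}\qquad
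f\leq w-\epsilon\ \text{ on }S\setminus B.
\]
The {\em Fat Shattering dimension of scale $\epsilon$}, written $\fat_\epsilon(\F)$,
is the supremum of the sizes of such sets $S$.
\end{defin}

It is immediate that $\fat_\epsilon(\F)$ is non-increasing in $\epsilon$ and equals
$0$ for $\epsilon>1/2$.

\section{The Fat Shattering Dimension of a Composition Function Class}\label{seccomp}

Let $\F_1,\ldots,\F_k$ be function classes and let $u:\unit^k\to\unit$. By a
{\em tuple} we mean an element $f=(f_1,\ldots,f_k)$ of
$\F_1\times\cdots\times\F_k$. It determines the function
$u(f):x\mapsto u(f_1(x),\ldots,f_k(x))$, and these functions form the
{\em composition class} $u(\F_1,\ldots,\F_k)$.

\subsection{Composition with a classical connective}

Suppose first that all functions, and $u$, take values in $\{0,1\}$. If the
composition class shatters $n$ points, then the tuples have at least $2^n$ distinct
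restrictions to these points, while Sauer's Lemma allows only polynomially many when
the classes have finite VC dimension. This bounds $n$; see
\cite[Chapter 4]{vid}. Our proof is this classical count with one step added.

\subsection{Composition with a continuous logic connective}

A {\em continuous logic connective} is a continuous map $u:\unit^k\to\unit$. By
compactness it has a {\em modulus of uniform continuity}, that is, a function
$\delta:(0,1]\to(0,1]$ such that
\[
\|r-r'\|_2<\delta(\eta)\quad\Longrightarrow\quad|u(r)-u(r')|<\eta
\]
for all $r,r'\in\unit^k$ and $\eta\in(0,1]$.

Vidyasagar \cite{vid} showed that such connectives preserve finiteness of the Fat
Shattering dimension at all scales, and Duan \cite{duan} made this quantitative.
Duan passes from the dimension of the composition class to its $L_2$ covering
numbers by an inequality from \cite{talagrand}, proves that $f\mapsto u(f)$ is
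uniformly continuous in $L_2$, and returns to dimensions by the Mendelson-Vershynin
theorem. Most of the work lies in that theorem. Its proof in \cite{mv} combines a
small deviation inequality, the construction of a separating tree, a count of
shattered pairs of sets and levels in the manner of \cite{abch}, and a random
extraction of coordinates using Bernstein's inequality. Below, a union bound and
Sauer's Lemma replace this entire chain.

Later work has concentrated on improving the scale, at the price of more logarithms.
Attias and Kontorovich \cite{ak} treat connectives that commute with shifts, using
the disambiguation theorem for partial concept classes \cite{ahhm}, and obtain a
squared logarithm of the dimension. They also treat Lipschitz connectives, using the
entropy bound of Rudelson and Vershynin \cite{rv}, and obtain a logarithm raised to
a power greater than one. Aiyer, Mansour, Moran, Shao and Waknine \cite{amms} prove
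closure under Lipschitz connectives at the optimal scale, again by disambiguation.
Alon, Hanneke, Moran and Waknine \cite{ahmw} obtain $L_2$ covers at the optimal
scale with a cubed logarithm, and show that even approximate disambiguation must
cost a squared logarithm. We do not recover the better scales of these papers. Our
aim is Duan's bound, with its single logarithm and arbitrary connective.

Two ingredients of our proof are familiar. Replacing a function by the set of
randomly chosen points below its graph is the usual way to treat VC subgraph classes
\cite[Chapter II]{pollard}, building on Dudley \cite{dudley}. Shifting a grid so
that few objects lie near its boundaries is a standard device in geometric
algorithms \cite{hm}. The step we have not found in earlier work is to obtain the
margin by keeping only an exponentially small fraction of the functions.

\subsection{Main Result}

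\begin{them}\label{main}
Let $\epsilon>0$ and $0<h\leq1$, and suppose $u:\unit^k\to\unit$ satisfies
\begin{equation}\label{modulus}
\max_{i}|r_i-r_i'|<h\quad\Longrightarrow\quad|u(r)-u(r')|<2\epsilon
\end{equation}
for all $r,r'\in\unit^k$. Put $\gamma=h/(8k)$. Then, for all function classes
$\F_1,\ldots,\F_k$,
\[
\fat_\epsilon(u(\F_1,\ldots,\F_k))\leq
7\ln(1/\gamma)\sum_{i=1}^k\fat_\gamma(\F_i).
\]
\end{them}

For a connective with modulus $\delta$ and $\epsilon\leq 1/2$, we may take
$h=\delta(2\epsilon)/\sqrt k$, which gives the scale
$\gamma=\delta(2\epsilon)/(8k\sqrt k)$. Duan's theorem, which asserts the following
inequality for some absolute constants, has an extra factor $\epsilon$ in the scale.

\begin{cor}[{\cite[Theorem 6.4]{duan}}]\label{duan}
Let $k\geq2$, let $u:\unit^k\to\unit$ have modulus of uniform continuity $\delta$,
and let $\F_1,\ldots,\F_k$ be function classes. Then
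\[
\fat_{\epsilon}(u(\F_1,\ldots,\F_k))\leq
\frac{K\log\bigl(4c'k\sqrt{k}/(\delta(\epsilon/(2c'))\,\epsilon)\bigr)}{K'\log 2}
\sum_{i=1}^k\fat_{c\frac{\delta(\epsilon/(2c'))\epsilon}{k\sqrt{k}}}(\F_i)
\]
whenever the right side is defined, that is, for $0<\epsilon\leq2c'$. One may take
$K=10$, $K'=1$, $c=1/4$ and any $c'\geq1/4$.
\end{cor}

The proof of Theorem \ref{main} consists of two lemmas. Fix $h$ and $\gamma$ as in
the theorem, and a set $S\subseteq X$ of $n$ points. A {\em system of grids} assigns
to each $x\in S$ a set $G_x=\theta_x+h\mathbb{Z}$, with $\theta_x\in\mathbb{R}$. A
tuple $f$ {\em avoids} the grids if
\[
|f_i(x)-t|\geq\gamma\qquad\text{for all }1\leq i\leq k,\ x\in S,\ t\in G_x.
\]
The first lemma finds grids that many tuples avoid.

\begin{lemma}\label{shift}
For every finite set $T$ of tuples, some system of grids is avoided by at least
$(3/4)^n|T|$ members of $T$.
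\end{lemma}

The second counts such tuples. Call a set of tuples {\em separated} if any two
distinct members $f,g$ satisfy $|f_i(x)-g_i(x)|\geq h$ for some $i$ and some
$x\in S$.

\begin{lemma}\label{count}
Suppose $D=\sum_{i=1}^k\fat_\gamma(\F_i)$ is finite. If $T'$ is a separated set of
tuples, all avoiding the same system of grids, then $|T'|\leq\gamma^{-D}e^{n/4}$.
\end{lemma}

\subsection{Proofs}

\begin{proof}[Proof of Lemma \ref{shift}]
Choose the shifts $\theta_x$ independently and uniformly from $[0,h)$. A given real
number lies at distance less than $\gamma$ from $G_x$ with probability
$2\gamma/h=1/(4k)$. So, for fixed $f$ and $x$, with probability at least $3/4$ none
of $f_1(x),\ldots,f_k(x)$ does. By independence, $f$ avoids the grids with
probability at least $(3/4)^n$. The expected number of members of $T$ avoiding the
grids is therefore at least $(3/4)^n|T|$.
\end{proof}

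\begin{proof}[Proof of Lemma \ref{count}]
We may assume $T'$ is nonempty. Let
\[
Y=\{(i,x,t):1\leq i\leq k,\ x\in S,\ t\in G_x\cap\unit\},
\]
so that $|Y|\leq kn(1+1/h)\leq 2kn/h=n/(4\gamma)$. For $f\in T'$, let
\[
A_f=\{(i,x,t)\in Y:t<f_i(x)\},
\]
and let $\A=\{A_f:f\in T'\}$.

{\em The sets $A_f$ are distinct.} If $f\neq g$, then, after possibly exchanging
them, $g_i(x)\geq f_i(x)+h$ for some $i$ and $x\in S$. The interval
$[f_i(x),g_i(x))$ then contains some $t\in G_x$, and
$(i,x,t)\in A_g\setminus A_f$.

{\em The family $\A$ has VC dimension at most $D$.} Suppose $\A$ shatters
$Z\subseteq Y$, and fix $i$. The set $Z$ cannot contain both $(i,x,t)$ and
$(i,x,t')$ with $t<t'$, since every $A_f$ containing the second contains the first.
So the elements of $Z$ with first coordinate $i$ can be listed as $(i,x,w(x))$,
where $x$ ranges over a set $S_i\subseteq S$. Since each $f\in T'$ avoids the grids,
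\[
f_i(x)\geq w(x)+\gamma\ \text{ if }(i,x,w(x))\in A_f,\qquad
f_i(x)\leq w(x)-\gamma\ \text{ otherwise}.
\]
Every pattern of memberships occurs, so $\F_i$ $\gamma$-shatters $S_i$ with witness
$w$. Hence $|Z|=\sum_i|S_i|\leq D$.

Sauer's Lemma with $\lambda=\gamma$ now gives
$|T'|=|\A|\leq\gamma^{-D}e^{\gamma|Y|}\leq\gamma^{-D}e^{n/4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume that $D=\sum_i\fat_\gamma(\F_i)$ is finite. Suppose
$u(\F_1,\ldots,\F_k)$ $\epsilon$-shatters a set $S$ of $n$ points. For each subset
of $S$, choose a tuple $f$ such that $u(f)$ realizes it. If $f$ and $g$ were chosen
for different subsets, then $u(f)$ and $u(g)$ differ by at least $2\epsilon$ at some
point of $S$. By \eqref{modulus}, we have therefore chosen a separated set of $2^n$
tuples. Lemma \ref{shift} gives grids that at least $(3/2)^n$ of them avoid, and
Lemma \ref{count}, applied to these, gives
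\[
(3/2)^n\leq\gamma^{-D}e^{n/4}.
\]
Since $\ln(3/2)-1/4>1/7$, it follows that $n\leq7D\ln(1/\gamma)$.
\end{proof}

It remains to put the bound in Duan's notation.

\begin{proof}[Proof of Corollary \ref{duan}]
Write $\Delta=\delta(\epsilon/(2c'))$ and $Q=4c'k\sqrt k/(\Delta\epsilon)$. As
$\epsilon\leq2c'$, $\Delta\leq1$ and $k\geq2$, we have
$Q\geq2k\sqrt k/\Delta\geq4$. If $\epsilon>1/2$, the left side of the inequality is
$0$ and there is nothing to prove.

Let $\epsilon\leq1/2$. Since $\epsilon/(2c')\leq2\epsilon$, condition
\eqref{modulus} holds with $h=\Delta/\sqrt k$, so Theorem \ref{main} applies with
$\gamma=\Delta/(8k\sqrt k)$. Now $c\Delta\epsilon/(k\sqrt k)\leq\gamma$, and
lowering the scale cannot decrease the dimensions. Also $1/\gamma\leq4Q\leq Q^2$, so
$7\ln(1/\gamma)\leq14\ln Q\leq10\log Q/\log2$.
\end{proof}

As an illustration, consider multiplication, $u(r_1,r_2)=r_1r_2$. Since
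$|r_1r_2-r_1'r_2'|\leq|r_1-r_1'|+|r_2-r_2'|$, we may take $h=\epsilon$. For
$0<\epsilon\leq1/2$, the class of pointwise products thus satisfies
\[
\fat_\epsilon(\F_1\F_2)\leq7\ln(16/\epsilon)
\bigl(\fat_{\epsilon/16}(\F_1)+\fat_{\epsilon/16}(\F_2)\bigr).
\]

For general connectives, a standard encoding trick shows that the logarithm in
Theorem \ref{main} has the right order in $h$.

\begin{example}
Let $n\geq1$, $k=2$, $\epsilon=1/2$ and $h=2^{-n-1}$. There are a continuous $u$
satisfying \eqref{modulus} and classes $\F_1,\F_2$, whose dimensions sum to at most
$1$ at every scale, such that $\fat_\epsilon(u(\F_1,\F_2))=n=\log_2(1/h)-1$.
\end{example}

\begin{proof}
Let $|X|=n$ and list the functions $X\to\{0,1\}$ as $b_0,\ldots,b_{2^n-1}$. Take
$\F_1=\{h(2j+b_j):0\leq j<2^n\}$ and $\F_2=\{0\}$. The first class is totally
ordered pointwise, so it shatters no two points at any scale, and the second
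shatters no point. Let $u(r_1,r_2)$ be the distance from $r_1/h$ to $2\mathbb{Z}$.
Then \eqref{modulus} holds, and $u(\F_1,\F_2)=\{b_0,\ldots,b_{2^n-1}\}$.
\end{proof}

\section{Open Questions}\label{secopen}

The factor $k$ in the scale $\gamma=h/(8k)$ comes from the union bound in Lemma
\ref{shift}. The results of \cite{ak,amms} show that, for Lipschitz connectives, the
scale need not depend on $k$ if one uses stronger tools and accepts a larger
logarithmic factor. Can an argument as short as ours reach a scale proportional to
$h$ while keeping a single logarithm?

Our argument bypasses the Mendelson-Vershynin theorem and does not reprove it. Can
discarding the functions that pass close to random thresholds also give a short
proof of that theorem in $L_2$?

\section{Conclusion}

Duan's bound follows from the same count as its classical counterpart. After a
random shift of the thresholds, at least $(3/2)^n$ of the $2^n$ tuples that shatter
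$n$ points keep a margin from every threshold, and Sauer's Lemma applies to these
directly. This proves the bound for every continuous logic connective, with explicit
constants and at a larger scale than in the original statement.

\end{document}
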